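\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Optimal Quantum Closeness Testing at Every Confidence Level, Made Complex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the number of quantum queries needed to decide, with error probability $\delta$, whether two unknown distributions over $k$ elements are equal or $\eps$-far in total variation distance. With $L=\ln(1/\delta)$, it is
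\[
\Theta\left(\frac{\sqrt{kL}}{\eps\sqrt{\log(2+\eps^2k/L)}}+\frac{L}{\eps}\right)
\]
for all $k\ge2$, all $\delta\le1/3$, and all $\eps$ below an absolute constant. Our tester never errs when the distributions are equal. It is built from a circuit whose amplitude approximates the characteristic function of a random linear statistic. For the lower bound, we perturb a random Zipf-like distribution and let the variance of the perturbation take complex values.
\end{abstract}

A \emph{closeness tester} has access to two unknown distributions $p,q$ over $[k]$. It should accept if $p=q$ and reject if $\tv(p,q)=\frac12\|p-q\|_1>\eps$, and it may err with probability $\delta$. We write $L=\ln(1/\delta)$ throughout. For access through independent samples, the cost is known in all three parameters.

\begin{theorem}[\cite{DGKPP21}]\label{thm:classical}
Closeness testing takes $\Theta\big(k^{2/3}L^{1/3}/\eps^{4/3}+\sqrt{kL}/\eps^2+L/\eps^2\big)$ samples.
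\end{theorem}

Canonne and Sun~\cite{CS22} reproved the upper bound by writing the expectation of the test statistic in terms of characteristic functions, and suggested looking for other uses of this technique. We take up that suggestion in a model where a characteristic function can be evaluated directly.

A \emph{synthesizer} for $p$ is a unitary $U$ with $U\ket0=\sum_i\sqrt{p_i}\ket i\ket{g_i}$, where the $\ket{g_i}$ are arbitrary unit vectors. Any classical or quantum circuit that samples from $p$ provides one. A \emph{query} is a possibly controlled use of $U$ or $U^\dagger$, and a tester must work for all synthesizers of $p$ and $q$. This is the purified access, or ``source code,'' model~\cite{GL20,CKO24}.

Quantum closeness testing goes back to~\cite{BHH11,CFMW10}. For constant $\delta$, the best published bounds we know are $O(\sqrt k/\eps)$, due to~\cite{LL23,LWL24} and improving on~\cite{GL20}, and $\Omega(k^{1/3}/\eps^{2/3}+k^{1/4}/\eps)$~\cite{CWZ25}. For small $\delta$, repetition gives $O(\sqrt kL/\eps)$. This can be far worse than taking classical samples: for constant $\eps$ and $L=k$ it is $k^{3/2}$, while Theorem~\ref{thm:classical} gives $k$. Small-error lower bounds are known for neighboring problems. Sherstov and Thaler~\cite{ST19} obtain $\Omega(k^{1/3}L^{2/3})$ for permutation testing, and Liu and Wang~\cite{LW26} treat $\ell_2$ closeness using a one-parameter family.

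\paragraph{Our contribution.} We prove the quantum counterpart of Theorem~\ref{thm:classical}.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ for which the following holds. Let $k\ge2$, $\eps\in(0,1]$, $\delta\in(0,1/3]$, and
\[
n^*=\frac{\sqrt{kL}}{\eps\sqrt{\log(2+\eps^2k/L)}}+\frac L\eps .
\]
\begin{enumerate}
\item[(a)] There is a tester making $O(n^*)$ queries that always accepts if $p=q$, and accepts with probability at most $\delta$ if $\tv(p,q)>\eps$.
\item[(b)] Suppose $\eps\le\eps_0$. Any tester that accepts with probability at least $2/3$ if $p=q$, and at most $\delta$ if $\tv(p,q)>\eps$, makes $\Omega(n^*)$ queries.
\end{enumerate}
\end{theorem}

Equivalently, the best error exponent attainable with $n$ queries is
\[
\Theta\big(\min\{\eps n,\ \eps^2n^2\log(2+k/n)/k\}\big),
\]
once this exceeds a constant. The theorem also settles the problem with two separate error probabilities. In contrast with the classical case, the probability of falsely rejecting can be anything in $[0,1/3]$ without affecting the complexity. We count only queries, and allow arbitrary exact gates between them.

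\paragraph{Organization.} Section~\ref{sec:outline} describes the argument, and Section~\ref{sec:prelim} collects standard tools. Sections~\ref{sec:cf} and~\ref{sec:log} prove part (a). The main lemma behind part (b) is in Section~\ref{sec:growth}, and Section~\ref{sec:conclude} derives the lower bound from it. Section~\ref{sec:bonus} gives a consequence for testers that receive a quantum proof.

\section{Outline and intuition}\label{sec:outline}

Let $\Delta=(p-q)/2$. With about $n$ queries one can apply the phase $e^{\ii n\langle w,\Delta\rangle}$ for a bounded vector $w$, as in gradient estimation and multivariate mean estimation~\cite{Jor05,vA21,CHJ22}. Suppose we do so on a superposition of vectors $w$ with i.i.d.\ coordinates, whose characteristic function is $\chi$. The amplitude of returning to the initial superposition is then
\[
\E\big[e^{\ii n\langle w,\Delta\rangle}\big]=\prod_i\chi(n\Delta_i).
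\]
This equals $1$ if $p=q$. We will make it exponentially small in
\begin{equation}\label{eq:H}
H(n\Delta),\qquad\text{where}\quad H(z)=\sum_i\min(z_i^2,|z_i|).
\end{equation}
The two terms of this minimum are the first two terms of the per-element gap in~\cite{CS22}. The third term there, which comes from sampling noise, is absent. This already yields $O((\sqrt{kL}+L)/\eps)$ queries.

To gain the logarithm, we sample a set of elements and compare $p$ and $q$ on it, as is done for uniformity in~\cite{BHH11,CFMW10,CKO24}. Before comparing, we use quantum search to delete the elements of probability above a threshold. The cost of both steps depends on how much mass lies near the threshold. There are logarithmically many scales at which to place it, so at one of them that mass is small.

This suggests that the hardest inputs have comparable mass at every scale. Our lower bound draws such a weight vector $x$, whose heavy elements act as noise, as in~\cite{CDVV14}. It then obtains $p$ and $q$ by perturbing each $x_i$ independently with variance $hx_i$. The average acceptance probability is very nearly a polynomial $G(h)$, and we prove that
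\begin{equation}\label{eq:goal}
|G(h)|\le2\exp\big(Cn^2|h|\ln(e+k/n)\big)\quad\text{for small \emph{complex} }h.
\end{equation}
A good tester has $G(0)\approx1$, and $|G|\lesssim\delta$ on an interval of values $h\asymp\eps^2/k$. By the three circles theorem, this is compatible with~\eqref{eq:goal} only if $n^2\eps^2\ln(e+k/n)/k\gtrsim L$. For complex $h$ there are no distributions and the computation is not unitary. The work lies in finding a basis in which it is almost unitary.

\section{Technical preliminaries}\label{sec:prelim}

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants that may change between occurrences.

A \emph{signed distribution} is a probability distribution $r$ on $(\{\pm1\}\times[k])\cup\{\bot\}$. For a \emph{label} $i\in[k]$ we write
\[
x_i=r(+,i)+r(-,i),\qquad \Delta_i=r(+,i)-r(-,i).
\]
We call $r$ \emph{balanced} if $\Delta=0$. Given $p$ and $q$, we synthesize $r(+,i)=p_i/2$, $r(-,i)=q_i/2$ with two queries. Then $\|\Delta\|_1=\tv(p,q)$.

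\begin{fact}[Amplitude amplification~\cite{BBHT98,BHMT02}]\label{fact:aa}
Let $S$ be a set of labels, with $x(S)=\sin^2\theta$. For odd $m$, using $m$ queries one can synthesize the signed distribution that equals $\frac{\sin^2m\theta}{\sin^2\theta}\,r$ on the labels in $S$ and puts its remaining mass on $\bot$. The factor is $\asymp m^2$ if $x(S)\le1/m^2$. For any $m\ge1$, the average of $\sin^2m'\theta$ over $m'\in\{1,3,\dots,2m-1\}$ is $\asymp\min(1,m^2x(S))$.
\end{fact}

\begin{fact}[Quantum signal processing~\cite{MW24}]\label{fact:qsp}
Let $P$ be a complex polynomial of degree $d\ge1$ with $|P|\le1$ on $[0,1]$. Given a black-box unitary circuit that raises a flag with probability $a$, there is a circuit using it and its inverse $O(d)$ times whose amplitude from $\ket0$ to $\ket0$ is exactly $P(a)$.
\end{fact}

\noindent This form follows by applying the Laurent polynomial $P((2-z-z^{-1})/4)$ to the Grover iterate.

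\section{A test based on a characteristic function}\label{sec:cf}

\begin{lemma}\label{lem:cf}
There is an absolute constant $C_1\ge1$ such that, for all $n\ge L\ge1$, some test with $O(n)$ queries to a signed distribution always accepts if $\Delta=0$, and accepts with probability $O(e^{-L})$ if $H(n\Delta)\ge C_1L$.
\end{lemma}

The proof uses the fact that phases are cheaper to apply for rare events. This is a form of low-energy Hamiltonian simulation~\cite{ZS24}; we prove the version we need at the end of the section.

\begin{claim}\label{claim:poly}
For $n>0$, $\mu\in(0,1]$ and $\lambda\ge1$, there is a polynomial $P$ of degree $O(n\sqrt\mu+\lambda/\sqrt\mu)$ such that $|P|\le1$ on $[0,1]$ and $|P(a)-e^{\ii na}|\le3e^{-\lambda}$ on $[0,\mu]$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
We may take $n$ to be an integer.

\emph{Step 1: splitting heavy labels.} This step follows the flattening idea of~\cite{DK16}. Draw $n$ samples, and let $N_i$ count those with label $i$. Split label $i$ into $b_i=1+\lfloor LN_i/n\rfloor$ equally likely pieces.

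Call $i$ \emph{bad} if $x_i/b_i>4/L$. A bad label has $x_i>4/L$ and $N_i<nx_i/4$. At most $L/4$ labels have $x_i>4/L$. A fixed set of them with mass at least $8L/n$ receives less than a quarter of its expected count with probability at most $e^{-2L}$. By a union bound over these sets, the bad labels have total mass at most $8L/n$, except with probability $e^{-L}$. We assume this event when bounding the acceptance probability.

The bad labels contribute at most $8L$ to $H(n\Delta)$. Since $\min(z^2,|z|)\ge|z|-1/4$, splitting decreases $H(n\Delta)$ by at most $\sum_{b_i\ge2}b_i/4\le L/2$. From now on $r,x,\Delta$ refer to the split distribution, and a piece is \emph{good} if its label was not bad. The good pieces contribute at least $(C_1-9)L$ to $H(n\Delta)$ under the hypothesis of the lemma. Each of them satisfies
\[
x_i\le4/L,\qquad|n\Delta_i|\le2^J,\qquad\text{where }J=\lceil\log_2(4n/L)\rceil.
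\]

\emph{Step 2: the random weights.} We use a classical convolution construction~\cite{Ing34}. Let $w_i=\sum_{j=0}^Jw_{ij}$, where $w_{ij}$ is the average of $2^j$ random signs and all signs are independent. Its characteristic function is $\chi(z)=\prod_{j=0}^J\cos(z/2^j)^{2^j}$. Keep only the factor with the least $j$ such that $|z|\le2^j$, and use $\cos y\le e^{-y^2/2}$ on $[-1,1]$. This gives
\begin{equation}\label{eq:chi}
|\chi(z)|\le e^{-\min(z^2,|z|)/4}\qquad(|z|\le2^J).
\end{equation}
If $|w_i|>j\ge1$, then $|\sum_{l\ge j-1}w_{il}|>1$. By Hoeffding's inequality this has probability at most $2\exp(-2^{j-3})$. Hence $\E\exp(c2^{|w_i|})\le2$ for some $c$. Since $Lx_i/4\le1$ for good pieces, Jensen's inequality gives
\[
\E\exp\Big(\frac{cL}4\sum_{i\text{ good}}x_i2^{|w_i|}\Big)\le2^{L/4}.
\]
The other pieces contribute at most $(8L/n)2^{J+1}=O(1)$ to $\sum_ix_i2^{|w_i|}$. So, except with probability $e^{-L}$ over $w$,
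\begin{equation}\label{eq:tails}
\sum_ix_i2^{|w_i|}\le C.
\end{equation}

\emph{Step 3: the circuit.} Let $[v]$ denote $v$ clipped to $[0,1]$. For $0\le j\le J$ put
\[
a_j^\pm=\sum_{\sigma,i}r(\sigma,i)\,[\pm\sigma w_i-j],\qquad\text{so that}\qquad\langle w,\Delta\rangle=\sum_{j=0}^J(a_j^+-a_j^-).
\]
Each $a_j^\pm$ is the flag probability of a one-query circuit controlled by $w$. Under~\eqref{eq:tails} it is at most $\mu_j=\min(1,C2^{-j})$. Let $P_j$ be the polynomial of Claim~\ref{claim:poly} for $\mu=\mu_j$ and $\lambda=L+j$.

Prepare the uniform superposition over the signs defining $w$. Apply Fact~\ref{fact:qsp}, with fresh ancillas each time, to obtain $P_j(a_j^+)$ and $\overline{P_j(a_j^-)}$ for every $j$. Then undo the preparation. The number of queries is
\[
\lesssim\sum_{j\le J}\big(n2^{-j/2}+(L+j)2^{j/2}\big)\lesssim n,
\]
and the amplitude from $\ket0$ to $\ket0$ is
\begin{equation}\label{eq:amp}
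A(r)=\E_w\prod_jP_j(a_j^+)\overline{P_j(a_j^-)}=\prod_i\chi(n\Delta_i)+O(e^{-L}).
\end{equation}

\emph{Step 4: one-sided error.} Let $r^\circ$ be $r$ with its sign replaced by a fresh random sign. Using one control qubit, we obtain a circuit with amplitude $(A(r^\circ)-A(r))/2$ on $\ket0$. Apply one round of amplitude amplification to this outcome, and reject if it is observed.

If $r$ is balanced then $r^\circ=r$. The amplitude is then exactly zero, because $A$ depends only on the distribution. If instead $H(n\Delta)\ge C_1L$ held originally, with $C_1=13$, then~\eqref{eq:chi} and~\eqref{eq:amp} give $A(r)=O(e^{-L})$ and $A(r^\circ)=1+O(e^{-L})$. The amplitude has modulus $\sin(\pi/6)+O(e^{-L})$, which one round of amplification raises to $1-O(e^{-L})$.
\end{proof}

If $\|\Delta\|_1>\eps$, then either the coordinates with $|n\Delta_i|>1$ or the remaining ones carry half of $\|\Delta\|_1$. By Cauchy--Schwarz, $H(n\Delta)\ge\min(n\eps/2,\,n^2\eps^2/(4k))$. Therefore
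\begin{equation}\label{eq:first}
O\big((\sqrt{kL}+L)/\eps\big)
\end{equation}
queries suffice for one-sided error $O(e^{-L})$.

\begin{proof}[Proof of Claim~\ref{claim:poly}]
Let $m=\max(1,\lfloor1/(2\sqrt\mu)\rfloor)$. The Fej\'er kernel $f(\sin^2\theta)=\sin^2(m\theta)/(m\sin\theta)^2$ is a polynomial of degree $m-1$. On $[0,1]$ it satisfies $0\le f\le1$, $af(a)\le1/m^2\le16\mu$, and $1-f(a)\le(m^2-1)a/3$.

Take $d=\lceil600n\mu+\lambda\rceil$ and $v(a)=\Pr[\mathrm{Bin}(2d,f(a))\ge d]$. Then $v\le(4f)^d$ on $[0,1]$, and $1-v\le(4(1-f))^d\le3^{-d}$ on $[0,\mu]$. Let $E$ be the Taylor polynomial of $e^{\ii na}$ of degree $d-1$. On all of $[0,1]$,
\[
v(a)\,|E(a)-e^{\ii na}|\le\big(4f(a)\cdot ena/d\big)^d\le(64en\mu/d)^d\le3^{-d}.
\]
So $P=vE/(1+3^{-d})$ has the required properties.
\end{proof}

\section{Gaining the logarithm}\label{sec:log}

Put $N=\sqrt{kL}/\eps$ and $K=\eps\sqrt{k/L}$, so that $NK=k$ and $N/K=L/\eps^2$. For bounded $K$, the bound~\eqref{eq:first} is already $O(n^*)$. The next lemma handles large $K$. Together they prove Theorem~\ref{thm:main}(a), after increasing $L$ by a constant.

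\begin{lemma}\label{lem:log}
If $K$ exceeds a suitable absolute constant, some test with $O(N/\sqrt{\log K})$ queries always accepts if $\Delta=0$, and accepts with probability $O(e^{-L})$ if $\|\Delta\|_1>\eps$.
\end{lemma}

\begin{proof}
For a constant $B$ fixed below, set
\[
t_j=B^jNK^{1/3},\qquad\Lambda=\lfloor\tfrac13\log_BK\rfloor,\qquad t_*=t_{\Lambda+1}\le BkK^{-1/3}.
\]
A \emph{probe} of length $m$ on a set $S$ runs amplitude amplification with a uniformly random $m'\in\{1,3,\dots,2m-1\}$ and measures. If it sees a label in $S$, it removes that label from $S$ with probability $1/2$.

A \emph{run} with parameters $s,n_0,\dots,n_J$ proceeds as follows.
\begin{itemize}
\item Draw $\mathrm{Poisson}(s)$ samples. Let $S$ be the set of labels seen, and $\sigma_i$ the sign of the first sample with label $i$. If more than $10s$ samples are called for, the whole test stops and accepts; this has probability at most $e^{-s}$.
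\item In \emph{stage} $j=0,\dots,J$, make $n_j$ probes of length $m_j=\lceil\sqrt{t_j/n_j}\rceil$.
\end{itemize}
We will always have $n_j\lesssim s\lesssim NK^{-1/3}$. Thus $n_j\le t_j$, and stage $j$ costs $O(\sqrt{n_jt_j})$ queries. The following claim, proved at the end of the section, says that stage $j$ has about the effect of $t_j$ classical samples.

\begin{claim}\label{claim:clock}
There are constants $c_0>0$ and $B\ge2$ such that a run can be coupled with a nondecreasing clock and with independent exponential lifetimes $\tau_i$ of rates $x_i$, independent of the samples, as follows.
\begin{enumerate}
\item[(i)] At all times, $S$ consists of the sampled labels whose lifetime exceeds the clock.
\item[(ii)] After stage $j$, the clock is at most $t_{j+1}$.
\item[(iii)] Except with probability $e^{-c_0n_j}$, if stage $j$ removes at most $c_0n_j$ labels then it is \emph{regular}: after it, the clock is at least $t_{j-1}$ and $x(S)\le1/m_j^2$.
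\end{enumerate}
\end{claim}

\emph{Step 1: a pilot run.} Let $s_0=NK^{-5/6}\ge LK^{1/6}$. For large $K$, any $O(\Lambda)$ events of probability $e^{-\Omega(s_0/\Lambda)}$ have total probability at most $e^{-L}$. We exclude such events in Steps 1 and 2.

Make a run with $s=s_0$, stages $0,\dots,\Lambda+2$, and $n_j=\lceil10s_0/c_0\rceil$. It costs $O(NK^{-1/12})$ queries. At most $10s_0$ labels are ever removed, so every stage is regular. For $0\le j\le\Lambda$, record
\[
f_j=\frac1\Lambda+\frac{\text{number of labels removed in stages }j-2,\dots,j+2}{s_0}.
\]
Note that $\sum_jf_j\le52$ always.

Let $I_0=(0,t_1]$, and $I_j=(t_{j-2},t_{j+1}]$ for $j\ge1$. In any run, the number of sampled labels with $\tau_i\in I_j$ is a sum of independent indicators, with mean
\[
\lambda_j(s)=\sum_i(1-e^{-sx_i})\Pr[\tau_i\in I_j].
\]
In the pilot run all these labels are removed in stages $j-2,\dots,j+2$. So a Chernoff bound gives $\lambda_j(s_0)\le2s_0f_j$. By concavity, $\lambda_j(s)\le2sf_j$ for all $s\ge s_0$.

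\emph{Step 2: the main run.} Choose $J\in\{0,\dots,\Lambda\}$ to minimize $\sum_{j\le J}\sqrt{f_j}\,B^{(j-J)/2}$. Summed over all $J$, this quantity is $\lesssim\sum_j\sqrt{f_j}\lesssim\sqrt\Lambda$. Its minimum is therefore $O(1/\sqrt\Lambda)$. For a large constant $C_2$, make a fresh run with
\[
s=C_2N^2/t_J\ge s_0,\qquad n_j=\lceil4sf_j/c_0\rceil\quad(0\le j\le J).
\]
Its cost is $\lesssim s+\sum_{j\le J}\sqrt{sf_jt_j}\lesssim N/\sqrt\Lambda$.

By a Chernoff bound, at most $4sf_j$ sampled labels have $\tau_i\in I_j$. If $j=0$ or stage $j-1$ is regular, then only these labels can be removed in stage $j$. By induction every stage is regular, and the final set has $x(S)\le1/m_J^2$.

\emph{Step 3: three tests.} Apply Lemma~\ref{lem:cf} to each of the following, and reject if any application rejects.
\begin{enumerate}
\item The original $r$, with $n=N/\sqrt\Lambda\ge L$.
\item The amplification of $r$ on $S$ by a factor $\asymp m_J^2$, given by Fact~\ref{fact:aa} with an odd $m\in[m_J/2,m_J]$. Here we take $n=Cn_J\ge L$, so that $n$ times the factor is at least $t_J$.
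\item The same amplified distribution and the same $n$, after merging all labels of $S$ into one by the map $(\sigma,i)\mapsto(\sigma\sigma_i,1)$.
\end{enumerate}
The cost is $O(N/\sqrt\Lambda+n_Jm_J)=O(N/\sqrt\Lambda)$. If $r$ is balanced then so are all three inputs, and we accept with certainty.

Now suppose $\|\Delta\|_1>\eps$, and write $z_i=t_J\Delta_i$ for $i\in S$. We reject with probability $1-O(e^{-L})$ unless all of the following hold:
\begin{equation}\label{eq:three}
H(N\Delta/\sqrt\Lambda)<C_1L,\qquad H(z)<C_1L,\qquad\Big|\sum_{i\in S}\sigma_iz_i\Big|<C_1L.
\end{equation}
It remains to show that~\eqref{eq:three} has probability $O(e^{-L})$.

Call $i$ \emph{light} if $x_i\le1/t_*$. Fewer than $t_*$ labels are not light. By the first condition and Cauchy--Schwarz, their contribution to $\|\Delta\|_1$ is at most
\[
\frac{\sqrt\Lambda}{N}\big(C_1L+\sqrt{C_1Lt_*}\big)=O\big(\eps\sqrt\Lambda\,K^{-1/6}\big)\le\eps/2.
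\]
Hence $\sum_{i\text{ light}}\Delta_i^2\ge\eps^2/(4k)$.

Independently for each light label $i$, the event that it is sampled and has $\tau_i>t_*$ has probability $(1-e^{-sx_i})e^{-t_*x_i}\ge sx_i/6$. All such labels remain in $S$, and they satisfy $t_J\Delta_i^2/x_i\le t_Jx_i\le1$. The sum of $t_J\Delta_i^2/x_i$ over them has mean at least $st_J\eps^2/(24k)=C_2L/24$. By a Chernoff bound, except with probability $e^{-L}$,
\begin{equation}\label{eq:signal}
\sum_{i\in S}t_J\Delta_i^2/x_i\ge C_2L/48.
\end{equation}

The probes do not use the signs $\sigma_i$. Given $S$, these signs are therefore independent with means $\Delta_i/x_i$, and the left side of~\eqref{eq:signal} is the conditional mean of $\sum_{i\in S}\sigma_iz_i$. Suppose $H(z)<C_1L$. The terms with $|z_i|>1$ deviate from their means by at most $2C_1L$ in total. By Hoeffding's inequality, the sum of the others falls below its mean by at most $\sqrt{2C_1}\,L$, except with probability $e^{-L}$. For $C_2$ large, this violates the third condition in~\eqref{eq:three}.
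\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:clock}]
A probe of length $m$ removes a label with some probability $\varpi\le1/2$, where $\varpi\asymp\min(1,m^2x(S))$. The removed label is distributed proportionally to $x$ on $S$. Define $\vartheta$ by $1-e^{-\vartheta x(S)}=\varpi$, and take $\vartheta=m^2$ if $S$ is empty. Advance the clock by $\vartheta$, stopping early if a lifetime in $S$ expires. By memorylessness this reproduces the probe, which gives (i).

We always have $\vartheta\lesssim m^2$, so stage $j$ advances the clock by $O(t_j)$. This gives (ii) for large $B$.

The probes of stage $j$ made while $x(S)>1/m_j^2$ form an initial segment, and each removes a label with probability $\Omega(1)$. For small $c_0$, the chance that there are at least $n_j/2$ of them but at most $c_0n_j$ removals is at most $e^{-c_0n_j}$. Outside this event, a stage with at most $c_0n_j$ removals has at least $n_j/4$ probes that remove nothing and are made with $x(S)\le1/m_j^2$. Each of these advances the clock by $\vartheta\gtrsim m_j^2$. This gives (iii) for large $B$.
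\end{proof}

\section{The acceptance probability at complex variance}\label{sec:growth}

Fix a tester making $n\ge1$ queries. We use the alphabet $[k]\cup\{\bot\}$; the extra symbol affects only constants.

\paragraph{Random strings.} Given $p$ and $q$, draw one string of $R$ i.i.d.\ symbols from each. We call the strings the two \emph{sides}, $+$ and $-$. Querying a string on a uniform superposition of positions synthesizes its empirical distribution $\hat p$. This unitary is within $\|\sqrt p-\sqrt{\hat p}\|_2$ of a synthesizer for $p$ in operator norm, and $\E\|\sqrt p-\sqrt{\hat p}\|_2^2\le k/R$.

Let $\Pi(p,q)$ be the acceptance probability averaged over the strings. Then $\Pi$ obeys the tester's guarantees up to an additive $O(n\sqrt{k/R})$. None of our bounds will depend on $R$, so this error can be made as small as we like.

\paragraph{The hard instance.} Let $M=C_3n$ for a large integer constant $C_3$, and put
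\[
\gamma=\frac1{\ln(e+k/M)},\qquad\nu(dx)=\frac{M^\gamma}{\Gamma(\gamma)}\,x^{\gamma-2}e^{-Mx}\,dx,\qquad\psi(u)=\int_0^\infty(e^{ux}-1)\,\nu(dx).
\]
Thus $x\,\nu(dx)$ is the Gamma law with shape $\gamma$ and rate $M$. Such measures underlie the Pitman--Yor process~\cite{PY97}.

Let $x_1,\dots,x_k$ be independent, each the sum of the points of a Poisson process of intensity $\nu/k$. Then $\E e^{ux_i}=e^{\psi(u)/k}$. Given $x$ and $h>0$, let the $y_i^+$ and $y_i^-$ be independent Gamma variables with shape $x_i/h$ and scale $h$. They have mean $x_i$ and variance $hx_i$. For $h=0$, let $y^\pm=x$.

For a weight vector $y$ with total $Y$, let $\pi(y)$ be the distribution that gives probability $y_i\sin^2(\sqrt Y)/Y$ to $i$ and $\cos^2\sqrt Y$ to $\bot$. Our instance is $p=\pi(y^+)$, $q=\pi(y^-)$, and we set
\[
F(h)=\E\,\Pi\big(\pi(y^+),\pi(y^-)\big).
\]
For $u<M$ we have $\psi(u)\le u(1-u/M)^{-\gamma}$ whenever $u\ge0$. For $0\le h\le1/M$, the totals $Y^\pm$ therefore satisfy
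\begin{equation}\label{eq:mass}
\E e^{MY^\pm/10}\le e^{\psi(M/9)}\le e^{M/8}.
\end{equation}

\begin{lemma}\label{lem:growth}
There is a polynomial $G$ such that $|G(h)-F(h)|\le e^{-M}$ for $0\le h\le1/M$, and
\[
|G(h)|\le2\exp(Cn^2|h|/\gamma)\qquad\text{for all complex }h\text{ with }|h|\le\gamma/(2M).
\]
\end{lemma}

The polynomial dependence on $h$ is analogous to Zhandry's analysis of small-range distributions~\cite{Zha12}. The substance of the lemma is the growth bound.

\begin{proof}
It will help to allow $k'$ labels, where $k'$ is a multiple of $k$ and the tester sees only a label's class modulo $k$. The map $\pi$ commutes with merging labels, so $\Pi$ depends on the weights only through their class totals.

\emph{Step 1: recording the queries.} We use a version of the compressed oracle~\cite{Zha19}. Fix $y^\pm$. Give each string position $j$ a register with basis $\bot,1,\dots,k'$. We call the contents of these registers the \emph{record}, and a register holding $\bot$ \emph{empty}. For a position $j$ on side $\sigma$, define
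\[
Z_j\ket\bot=\sum_i\ket i\quad(\text{insertion}),\qquad Z_j\ket i=-y_i^\sigma\ket\bot\quad(\text{deletion}).
\]
Since $Z_j^2\ket\bot=-Y^\sigma\ket\bot$, we have $\bra\bot e^{-Z_j}\ket a\bra ae^{Z_j}\ket\bot=\pi(y^\sigma)_a$ for every symbol $a$.

For fixed strings, the acceptance probability is a matrix element of a product of $2n$ queries and some contractions. To average over the strings, let the queries read the record, conjugate the product by $\bigotimes_je^{Z_j}$, and start and end with the empty record. A query at address $j$ involves only register $j$. So conjugation turns a query $O$ into $e^{-\cZ}Oe^{\cZ}$, where $\cZ=\sum_j\ket j\bra j\otimes Z_j$. With $T=4n$, this gives
\begin{equation}\label{eq:product}
\Pi\big(\pi(y^+),\pi(y^-)\big)=\bra0W_Te^{\pm\cZ}W_{T-1}\cdots W_1e^{\pm\cZ}W_0\ket0 .
\end{equation}
Each $W_t$ is a contraction on the tester's workspace, controlled by the record and independent of $y^\pm$.

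Expand the exponentials, and let $\Pi_{<M}$ be the sum of the terms with fewer than $M$ factors $\cZ$. It is a polynomial in the class totals of $y^\pm$, since replacing $\cZ$ by $\lambda\cZ$ in~\eqref{eq:product} amounts to replacing $y^\pm$ by $\lambda^2y^\pm$. Define $G(h)=\E\,\Pi_{<M}$, with $k'=k$. This is a polynomial in $h$, because $\E[(y_i^\sigma)^d\mid x]=\prod_{l<d}(x_i+lh)$.

After rescaling the basis vectors $\ket i$, the operator $\cZ$ is real antisymmetric with norm $\sqrt{Y^*}$, where $Y^*=\max(Y^+,Y^-)$. Taylor's theorem in $\lambda$ thus gives $|\Pi-\Pi_{<M}|\le(T\sqrt{Y^*})^M/M!$. By~\eqref{eq:mass}, $\E(Y^\pm)^{M/2}\le(5/e)^{M/2}e^{M/8}\le2^M$. So $|F-G|\le2(2eT/M)^M\le e^{-M}$ on $[0,1/M]$, if $C_3$ is large.

\emph{Step 2: averaging over $y$.} The coefficients of the state in each term of $\Pi_{<M}$ are polynomials in $y$. Let $Q^{(b)}_g(y)$ be the monic orthogonal polynomial of degree $g$ for the Gamma law with shape $x/h+b$ and scale $h$. The standard Laguerre identities read
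\[
Q_g^{(b)}=Q_g^{(b+1)}+hg\,Q_{g-1}^{(b+1)},\qquad y\,Q_g^{(b+1)}=\big(x+h(b+g)\big)Q_g^{(b)}+Q_{g+1}^{(b)}.
\]
Expand the dependence on $y_i^\sigma$ in this basis, with $x=x_i$ and with $b=b_{\sigma,i}$ the number of side-$\sigma$ registers holding $i$. We think of the degree $g_{\sigma,i}$ as a number of \emph{ghosts}. Put
\[
\ell_{\sigma,i}=b_{\sigma,i}+g_{\sigma,i},\qquad\ell_i=\ell_{+,i}+\ell_{-,i}.
\]
A state now assigns a polynomial in $x$ to each choice of workspace state, record and ghost numbers. By the two identities, $\cZ=\cZ_1+\cZ_2$, where the parts act at the addressed position, on side $\sigma$, as follows.
\begin{itemize}
\item $\cZ_1$ inserts $i$ with weight $1$. It deletes $i$ with weight $-(x_i+h\ell_{\sigma,i})$, where $\ell_{\sigma,i}$ is taken after the deletion. It does not change the ghosts.
\item $\cZ_2$ inserts $i$ while removing a ghost of type $(\sigma,i)$, with weight $hg_{\sigma,i}$. It deletes $i$ while adding such a ghost, with weight $-1$. It preserves every $\ell_{\sigma,i}$.
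\end{itemize}
At the end the record is empty, and averaging over $y$ selects the component with no ghosts. The result is a polynomial in $x$ and $h$, and these rules compute it for complex $h$ as well. By continuity we may assume $h\ne0$.

\emph{Step 3: averaging over $x$.} Define a linear functional on one-variable polynomials by $\Phi(1)=1$ and $\Phi(x^d)=\frac1{k'}\int x^d\,d\nu$ for $d\ge1$. Apply $\Phi$ in each of the $k'$ variables to the result of Step 2, and call the outcome $G_{k'}(h)$.

Independent Gamma variables of the same scale add, so the result of Step 2 depends only on the class totals of $x$. Under $\Phi$, a class total has moment generating series $(1+\psi/k')^{k'/k}$. This tends coefficientwise to $e^{\psi/k}$. Hence $G_{k'}(h)\to G(h)$, and it suffices to bound $G_{k'}(h)$ for all large $k'$.

Let $\cP_\ell$ be the space of polynomials of degree at most $M+1$, with the form $\langle f,g\rangle_\ell=\Phi(x^\ell\bar fg)$. For $\ell\ge1$ this is the inner product with weight
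\[
x^{\alpha_\ell-1}e^{-Mx},\qquad\alpha_\ell=\ell-1+\gamma,
\]
up to a factor independent of $\ell$. For $\ell=0$, writing $f_1=f-f(0)$, we have
\[
\langle f,f\rangle_0=|f(0)|^2+\frac2{k'}\Re\Big(\overline{f(0)}\int f_1\,d\nu\Big)+\frac1{k'}\int|f_1|^2\,d\nu.
\]
As the degree is bounded, this too is positive definite for large $k'$.

Declare different workspace states, records and ghost numbers to be orthogonal. Give the attached polynomial its squared norm in $\bigotimes_i\cP_{\ell_i}$, multiplied by $\prod_{\sigma,i}|h|^{g_{\sigma,i}}g_{\sigma,i}!$. The $W_t$ remain contractions. The initial vector $\ket0$ has an empty record, no ghosts and the polynomial $1$. It has unit norm, and the final average is the inner product with it.

Let $\cV$ be the subspace where $\sum_i\ell_i\le M$ and the total degree in $x$ is at most $M$. Each factor $\cZ$ raises these two quantities by at most one. So compressing all operators to $\cV$, by orthogonal projection, does not affect $G_{k'}$.

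\emph{Step 4: the estimate.} We rely on the following claim, whose proof is deferred to the end of the section.

\begin{claim}\label{claim:basis}
Let $\kappa=2M|h|/\gamma\le1$. There is an invertible operator $\cT$ with the following properties. It acts only on the polynomial, in a way determined by the numbers $\ell_{\sigma,i}$, and preserves its total degree. It fixes $\ket0$ and $\bra0$. The compression of $\cT\cZ_1\cT^{-1}$ to $\cV$ is a skew-adjoint operator of norm $O(1)$ plus an operator of norm $O(\kappa)$. The implied constants do not depend on $C_3$.
\end{claim}

The operator $\cT$ commutes with $\cZ_2$ and with every $W_t$. We may therefore replace $\cZ_1$ by the compression $\cZ_1'$ in the claim. It satisfies $\|e^{t\cZ_1'}\|\le e^{C\kappa|t|}$ for real $t$.

Next consider $\cZ_2$ between the states with $g$ ghosts in total and those with $g-1$. Inserting different labels gives orthogonal records, so its insertion part has squared norm at most $\max\sum_i|h|g_{\sigma,i}\le|h|g$. Its deletion part is the adjoint of the insertion part, up to a phase. In particular $\|\cZ_2\|\le2\sqrt{|h|M}=O(1)$ on $\cV$.

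Form the product~\eqref{eq:product} with $\cZ_1'+\cZ_2$ in place of $\cZ$, and expand it as a Dyson series in $\cZ_2$. The number of ghosts starts and ends at zero, so only even orders $2l$ contribute. At order $2l$, the number of ghosts follows one of at most $4^l$ paths, none of which exceeds $l$. The time integration has volume $T^{2l}/(2l)!$. Since $(2l)!\ge l!\,l^l$, the product has modulus at most
\[
e^{C\kappa T}\sum_{l\ge0}\frac{T^{2l}}{(2l)!}\,4^l(|h|l)^l\le\exp\big(C\kappa T+4|h|T^2\big).
\]
This product differs from $G_{k'}(h)$ by the terms with at least $M$ factors $\cZ_1'+\cZ_2$. They contribute at most $\sum_{m\ge M}(CT)^m/m!\le1$ if $C_3$ is large. Finally, $\kappa T+|h|T^2\lesssim n^2|h|/\gamma$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:basis}]
Write $\eta=h/\gamma$ and $\partial=d/dx$, so that $|\eta|M=\kappa/2$. On each $\cP_\ell$, let $\cN$ multiply the orthogonal polynomial of degree $d$ by $d$. To \emph{damp} an operator $E$ is to replace it by $e^{\kappa\cN}Ee^{-\kappa\cN}$. This multiplies the part of $E$ that lowers the degree by $j$ by the factor $e^{-\kappa j}$.

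Call label $i$ a \emph{pair} if $(\ell_{+,i},\ell_{-,i})$ is $(2,0)$ or $(0,2)$. Let $\cT$ act on the variable $x_i$ by $e^{\kappa\cN}(1-\eta\partial)$ if $i$ is a pair, and by $e^{\kappa\cN}$ otherwise. The structural properties are immediate, and it remains to prove the norm bounds.

\emph{Reduction to one label.} Say that $E\colon\cP_\ell\to\cP_{\ell+1}$ has \emph{size} $s$ if, for all $f$,
\[
\|Ef\|_{\ell+1}^2\le s^2\Big\langle f,\Big(\frac{\cN+\ell}M+\frac1{k'}\Big)f\Big\rangle_\ell .
\]
An operator $\cP_{\ell+1}\to\cP_\ell$ has size $s$ if its adjoint does. Sizes are subadditive. Composing with an operator of norm $O(1)$ on the upper space $\cP_{\ell+1}$ multiplies the size by $O(1)$.

Consider an operator that inserts label $i$ at the addressed position and applies a map of size $s$ to the variable $x_i$, summed over $i$. The outputs for different $i$ are orthogonal, and on $\cV$ we have $\sum_i\big((\cN_i+\ell_i)/M+1/k'\big)\le3$. So this operator has norm at most $\sqrt3\,s$ on $\cV$. Taking adjoints gives the same bound for compressed deletions.

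\emph{Basic operators.} We need four estimates.
\begin{enumerate}
\item[(A)] The identity map $\iota\colon\cP_\ell\to\cP_{\ell+1}$ is adjoint to multiplication by $x$. It therefore changes the degree of an orthogonal polynomial by $0$ or $-1$. If $\ell\ge1$ and $f$ is the orthonormal polynomial of degree $d$, then $\|\iota f\|^2=(2d+\alpha_\ell)/M$.

For $\ell=0$ we have $\|\iota1\|^2=1/k'$. For $\ell=0$ and $d\ge1$, the monic orthogonal polynomial $f$ is determined by $\int fx^l\,d\nu=0$ for $1\le l<d$ and $f(0)=-\frac1{k'}\int f_1\,d\nu$. As $k'\to\infty$, it tends to $x$ times the monic orthogonal polynomial of degree $d-1$ in $\cP_2$. So $\|\iota f\|^2/\|f\|^2\to(2d-1+\gamma)/M$.

Hence, for large $k'$, both parts of $\iota$ have size $O(1)$. Damping changes $\iota$ and $x$ by operators of size $O(\kappa)$.

\item[(B)] For $\ell\ge1$, the map $\partial\colon\cP_\ell\to\cP_{\ell+1}$ sends the orthonormal polynomial of degree $d$ to $\pm\sqrt{Md}$ times the one of degree $d-1$. Let
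\[
D_\ell=x\partial+\alpha_\ell\colon\cP_{\ell+1}\to\cP_\ell.
\]
Integration by parts shows that $D_\ell$ is the adjoint of $M\iota-\partial$. So $\eta\partial$ and $\eta D_\ell$ have size $O(\kappa)$, also after damping.

\item[(C)] Now view $\partial$ as a map from $\cP_\ell$ to itself, for $\ell\ge2$. The Laguerre polynomials $f_d(x)=L_d^{(\alpha_\ell-1)}(Mx)$ satisfy $f_d'=-M\sum_{j<d}f_j$. Their norms are nondecreasing in $d$, because $\alpha_\ell\ge1$. So after damping, $\eta\partial$ has norm at most $|\eta|M\sum_{j\ge1}e^{-\kappa j}\le1/2$. Thus $(1-\eta\partial)^{\pm1}$ have norm at most $2$ after damping.

\item[(D)] For $\ell\ge2$, let $A_\ell f(x)=\int_0^1t^{\alpha_\ell-1}f(tx)\,dt$, acting on $\cP_{\ell+1}$. Checking on monomials gives $D_\ell A_\ell f=f$. A change of variables gives $\|f(t\,\cdot)\|_{\ell+1}\le t^{-(\alpha_\ell+1)/2}\|f\|_{\ell+1}$. Therefore
\[
\gamma\ell\,\|A_\ell\|\le\frac{2\gamma\ell}{\ell-2+\gamma}\le6.
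\]
Since $A_\ell$ does not raise degrees, $z^{-\cN}A_\ell z^{\cN}$ is a polynomial in $z$, with norm $\|A_\ell\|$ on $|z|=1$. By the maximum principle, damping does not increase the norm.
\end{enumerate}

\emph{The transitions.} We list the one-label maps in $\cT\cZ_1\cT^{-1}$ before damping, omitting the minus sign on deletions. For deletions, $\ell_\sigma$ and $\ell$ denote the values afterwards.
\begin{align*}
\text{insertion creating a pair:}&\quad\iota-\eta\partial,\\
\text{insertion into a pair:}&\quad\iota+(1-\eta\partial)^{-1}\eta\partial,\\
\text{deletion from a pair:}&\quad(x+h)(1-\eta\partial)^{-1}=x+\eta D_1(1-\eta\partial)^{-1},\\
\text{deletion leaving a pair:}&\quad(1-\eta\partial)(x+h\ell_\sigma)\\
&\qquad=x-\eta D_2+\eta D_2\,\gamma A_2\big(1+\ell_\sigma(1-\eta\partial)\big),\\
\text{other deletions with }\ell\ge2\text{:}&\quad x+h\ell_\sigma=x+\eta D_\ell\,\gamma\ell_\sigma A_\ell.
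\end{align*}
The third line uses $x+h=x(1-\eta\partial)+\eta(x\partial+\gamma)$. This identity is the reason for our choice of $\cT$, since (D) is not available for $\ell=1$. Every remaining insertion is $\iota$. Every remaining deletion has $\ell_\sigma=0$, and is $x$.

By (A)--(D), after damping each insertion is $\iota$ plus a map of size $O(\kappa)$, and each deletion is $x$ plus a map of size $O(\kappa)$. The leading terms $\iota$ and $-x$ assemble into a skew-adjoint operator of norm $O(1)$ on $\cV$. The rest has norm $O(\kappa)$.
\end{proof}

\section{How to conclude: distance and three circles}\label{sec:conclude}

\begin{lemma}\label{lem:lower}
Let $\eps\le\eps_0$. Suppose an $n$-query tester accepts every equal pair with probability at least $\rho$, and every $\eps$-far pair with probability at most $\delta$. Then
\[
\rho^2\le C\big(\delta+e^{-c\min(k,n)}\big)\exp\Big(\frac{C\eps^2n^2\ln(e+k/n)}k\Big).
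\]
\end{lemma}

\begin{proof}
Let $h_0=C_4\eps^2/k$ for a large constant $C_4$. If $11h_0>\gamma/(2M)$, then $\eps^2n^2\ln(e+k/n)/k\gtrsim n$. In that case the right side exceeds $1$ for large $C$. So assume $11h_0\le\gamma/(2M)$.

\emph{Distance.} Let $x_i'\le x_i$ be the sum of those Poisson points that are at most $1/k$. With $u=\min(1,M/k)$,
\[
k\,\E x_i'=\int_0^{1/k}x\,d\nu\ge\frac{u^\gamma e^{-u}}{\Gamma(1+\gamma)}\ge e^{-2},\qquad\operatorname{Var}x_i'\le\frac{\E x_i'}k.
\]
By the Paley--Zygmund inequality, $x_i\ge1/(15k)$ with probability $\Omega(1)$.

Let $h\in[h_0,2h_0]$, and take $\eps_0$ small enough that $h\le1/(15k)$. Given $x_i\ge1/(15k)$, the difference $y_i^+-y_i^-$ has mean zero, variance $2hx_i$, and kurtosis $3+3h/x_i\le6$. By Paley--Zygmund again, $|y_i^+-y_i^-|\gtrsim\sqrt{h/k}$ with probability $\Omega(1)$. These events are independent across $i$. Hence $\|y^+-y^-\|_1\gtrsim\sqrt{hk}$, except with probability $e^{-ck}$.

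By~\eqref{eq:mass}, $Y^\pm\le2$ except with probability $2e^{-cM}$. On $\{Y\le2\}$ the map $\pi$ has a Lipschitz inverse in $\ell_1$. Indeed, $y_i=\pi(y)_i\cdot\arcsin^2(\sqrt s)/s$, where $s=1-\pi(y)_\bot\le\sin^2\sqrt2<1$. For large $C_4$ we conclude that $\tv(p,q)>\eps$, except with probability $O(e^{-c\min(k,n)})$.

\emph{Three circles.} At $h=0$ we have $p=q$. Taking $R$ large, Lemma~\ref{lem:growth} now gives
\[
G(0)\ge\rho-2e^{-M},\qquad|G|\le\delta':=\delta+O(e^{-c\min(k,n)})\ \text{ on }[h_0,2h_0].
\]
Substitute $h=h_0\big(\frac32+\frac14(\zeta+\zeta^{-1})\big)$. The circle $|\zeta|=1$ maps onto $[h_0,2h_0]$. The circle $|\zeta|=6$ maps to an ellipse enclosing $0$, and $|\zeta|=36$ maps into the disc $|h|\le11h_0$. Hadamard's three circles theorem and the maximum principle give
\[
|G(0)|^2\le\delta'\cdot2\exp(11Cn^2h_0/\gamma).
\]
Since $1/\gamma\le\ln(e+k/n)$, the lemma follows.
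\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(b).} The term $L/\eps$ comes from the usual small-error polynomial argument~\cite{BCWZ99}. Take $p=(\frac{1+t}2,\frac{1-t}2)$ and $q=(\frac{1-t}2,\frac{1+t}2)$, which are at distance $|t|$. The even part of $\Pi(p,q)$ is a polynomial of degree at most $n$ in $t^2$. Up to errors that vanish as $R\to\infty$, it is at least $2/3$ at $0$ and lies in $[0,\delta]$ on $[\eps^2,1]$. Chebyshev's extremal inequality gives $2/3\le\delta\big(\frac{1+\eps}{1-\eps}\big)^n$, so $n\gtrsim L/\eps$.

By a constant number of repetitions and a majority vote, we may assume that $L$ exceeds a large constant. If $L>k$, then $n^*\lesssim L/\eps$ and we are done. Otherwise $\min(k,n)\gtrsim L$, and Lemma~\ref{lem:lower} with $\rho=2/3$ gives
\[
n^2\ln(e+k/n)\gtrsim kL/\eps^2.
\]
In the notation of Section~\ref{sec:log}, write $n=N/v$. Then
\[
v^2\lesssim\ln(e+Kv)\le\ln(e+K)+\ln(1+v),
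\]
so $v^2\lesssim\ln(e+K)$. This is the first term of $n^*$.\qed

\section{Bonus: what if the tester is given a proof?}\label{sec:bonus}

Lemma~\ref{lem:lower} remains informative when $\rho$ is exponentially small. By a standard route, used for instance in~\cite{ST19}, it therefore limits how much an untrusted quantum proof of equality can help.

\begin{corollary}
Let $\eps\le\eps_0$ and $1\le w\le ck$. Suppose an $n$-query verifier receives a $w$-qubit state. If $p=q$, some state makes it accept with probability at least $2/3$. If $\tv(p,q)>\eps$, every state is accepted with probability at most $1/3$. Then
\[
wn^2\gtrsim\frac k{\eps^2\log k}.
\]
\end{corollary}

\begin{proof}
By padding, we may assume that $w$ exceeds a large constant. The amplification of Marriott and Watrous~\cite{MW05} reduces both errors to $2^{-4w}$ using $O(w)$ calls to the verifier and its inverse, without lengthening the proof. Run the amplified verifier on the maximally mixed state. This gives a tester with $n'\asymp wn$ queries, $\rho\ge2^{-w-1}$ and $\delta\le2^{-4w}$.

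After padding $n'$ by a constant factor, the term $e^{-c\min(k,n')}$ in Lemma~\ref{lem:lower} is also at most $2^{-4w}$, provided $w/k$ is small enough. The lemma then gives $w\lesssim\eps^2w^2n^2\log(k)/k$.
\end{proof}

\end{document}
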